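# Exact Conditions for Fisher Consistency of Multicategory Outcome Weighted Learning with Signed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome weighted learning selects a treatment for each patient by solving a weighted classification problem. For several treatments and rewards of both signs, Zhang et al. (2020) proved that Multicategory Outcome weighted Margin-based Learning (MOML) is Fisher consistent if the best treatment also has the mildest expected negative reward. We replace this assumption by necessary and sufficient conditions, valid whenever each treatment can yield rewards of either sign. One condition applies to any given smooth convex decreasing loss. The other, which has a closed form, decides whether all such losses are consistent at once. We then remove the assumption altogether by changing only the loss for negative rewards. Finally, for three or more treatments, we determine all convex losses of the reward and the margin that are consistent for every reward distribution. The inverted loss used in MOML is never among them, but they include a smooth outcome weighted loss with a sharp linear excess risk bound.

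**Keywords:** Angle-based Classifier; Fisher Consistency; Individualized Treatment Rule; Loss Aversion; Multiple Treatments; Negative Rewards

## 1. Introduction

Patients with the same disease often respond differently to the same therapy. An individualized treatment rule (ITR) uses a patient's covariates to choose among the available treatments, with the aim of maximizing the expected clinical outcome, or reward. Many rewards, such as a change from baseline or a regression residual, can be positive or negative.

For two treatments, the theory is well developed. Zhao et al. (2012) introduced outcome weighted learning for nonnegative rewards, and Wang (2026) showed that its calibration is equivalent to classification calibration. Chen et al. (2017) handled a negative reward by reversing the sign of the margin. With this *inverted loss*, a convex loss is Fisher consistent exactly when it has a negative derivative at zero (Zhou and Kosorok, 2017).

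For multiple treatments, Zhang et al. (2020) combined the inverted loss with the angle-based classifier of Zhang and Liu (2014). Their main result, Theorem 4, gives Fisher consistency of the resulting MOML method under an assumption on the negative parts of the rewards. The same criterion remains in use, for example in Chen, Qian and Chen (2026). Other authors work with different criteria. Huang et al. (2019) developed a Fisher consistent surrogate framework that accommodates negative outcomes, and Qi et al. (2020) used weighted least squares. Laha et al. (2025) obtained necessary and sufficient conditions for multistage problems after shifting the outcomes to be positive. To our knowledge, it has not been determined for which distributions MOML is consistent, or which convex losses of the margin need no assumption on the rewards.

This paper makes three contributions. (1) We show that MOML maximizes a loss-averse utility, and use this to replace the assumption of Zhang et al. (2020) by exact conditions. (2) We show that the assumption can be deleted, for the same class of losses, if the inverted loss is replaced by a truncated one. (3) We characterize the convex losses of the reward and the margin that are consistent for all distributions, and exhibit one with a linear excess risk bound.

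Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. All proofs are in the supplemental material at the end.

## 2. Methodology

Section 2.1 fixes notation and recalls the known result. Section 2.2 gives the exact conditions for MOML, and Section 2.3 treats losses that need no condition.

### 2.1 Individualized Treatment Rules and Angle-based Learning

Let $X$ be the covariates, $A\in\{1,\dots,k\}$ the treatment and $R$ the reward. Assume that $\pi_a(x)=\mathrm{pr}(A=a\mid x)>0$ and that $R$ is conditionally integrable. Let $W_1,\dots,W_k$ be the vertices of a regular simplex centered at the origin of $\mathbb R^{k-1}$. We consider criteria of the form

$$
\frac1n\sum_{i=1}^n\frac{L\{r_i,\langle W_{a_i},f(x_i)\rangle\}}{\pi_{a_i}(x_i)}+\lambda J(f),
$$

where $J$ is a penalty. With $r_+=\max(r,0)$ and $r_-=\max(-r,0)$, MOML is the choice

$$
L(r,s)=r_+\ell(s)+r_-\ell(-s). \tag{2.1}
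$$

Fix $x$, and put $u_j=\langle W_j,f(x)\rangle$. The score vector $u$ ranges over $H=\{u\in\mathbb R^k:\sum_j u_j=0\}$, and the conditional expected loss is

$$
S(u)=\sum_{j=1}^kS_j(u_j),\qquad S_j(s)=E\{L(R,s)\mid X=x,A=j\}.
$$

Minimizers of $S$ are always taken over $H$. Define

$$
p_j=E(R_+\mid x,A=j),\quad q_j=E(R_-\mid x,A=j),\quad \mu_j=p_j-q_j,\quad m_j=p_j+q_j.
$$

A treatment is *optimal* if it maximizes $\mu_j$. We label the treatments so that treatment 1 is optimal and has the smallest $q_j$ among the optimal ones.

We say that $u$ *recommends* $i$ if $u_i=\max_j u_j$. A method is *Fisher consistent* at $x$ if every minimizer of $S$ recommends only optimal treatments. A tie with a suboptimal treatment thus counts as an error, so that consistency does not depend on the labeling.

Let $\mathcal L$ be the class of nonnegative, differentiable, convex and strictly decreasing functions on $\mathbb R$. It contains the logistic and exponential losses, and the large-margin unified machine losses with finite parameters (Liu et al., 2011). Theorem 4 of Zhang et al. (2020) states that MOML with a convex, strictly decreasing loss is Fisher consistent if

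$$
q_1\le q_j\quad\text{for all } j. \tag{2.2}
$$

**Remark 1.** Differentiability is not listed in that statement, but it is needed. Take $\ell(s)=e^{-s}+(-s)_+$ and constant rewards $(3,2,\dots,2)$. Then $-7/2$ is interior to the subdifferential of every $S_j$ at zero, so $u=0$ is the only minimizer.

We call the rewards *two-sided* if $p_j,q_j>0$ for all $j$. In that case $S$ is coercive for every $\ell\in\mathcal L$, so a minimizer exists. Every pair of positive numbers $(p_j,q_j)$ arises from a normal distribution: the ratio $p_j/q_j$ runs from $0$ to $\infty$ with the standardized mean, and the scale is free.

### 2.2 Exact Conditions for Fisher Consistency of MOML

For $\ell\in\mathcal L$, define

$$
g=-\ell',\qquad \theta_\ell(s)=\frac{g(-s)}{g(s)},\qquad h_j(s)=-S_j'(s)=p_jg(s)-q_jg(-s).
$$

The function $g$ is positive, continuous and nonincreasing, and it tends to zero at $+\infty$. Hence $\theta_\ell$ is continuous and nondecreasing, with $\theta_\ell(0)=1$ and $\theta_\ell(\infty)=\infty$. We first identify what MOML optimizes.

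**Proposition 1.** *Let $\ell\in\mathcal L$, and let $u$ be a minimizer of $S$ with largest score $T$. Every treatment recommended by $u$ maximizes $p_j-\theta_\ell(T)q_j$.*

MOML is therefore loss averse in the sense of Kahneman and Tversky (1979): it weights negative rewards $\theta_\ell(T)\ge1$ times as heavily as positive ones. The weight at which this begins to matter is

$$
\theta^*=\min_{i:\,q_i<q_1}\frac{p_1-p_i}{q_1-q_i}\in(1,\infty],
$$

where the minimum over the empty set is $\infty$. Assumption (2.2) says that $\theta^*=\infty$. Proposition 1, whose proof does not use $\ell\ge0$, thus recovers the known result for differentiable losses. The next two theorems settle the case $\theta^*<\infty$.

**Theorem 1.** *Suppose that the rewards are two-sided and $\theta^*<\infty$. Given $\ell\in\mathcal L$, choose $t^*$ with $\theta_\ell(t^*)=\theta^*$, and put*

$$
\nu^*=h_1(t^*),\qquad \alpha_j=\inf\{s:h_j(s)\le\nu^*\}\in[-\infty,t^*].
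$$

*MOML with the loss $\ell$ is Fisher consistent at $x$ if and only if $\sum_j\alpha_j>0$.*

For the logistic loss, $\nu^*=(p_1-\theta^*q_1)/(1+\theta^*)$ and the condition reads

$$
\prod_{j=1}^k\frac{(p_j-\nu^*)_+}{q_j+\nu^*}>1. \tag{2.3}
$$

Assumption (2.2) has the merit of not involving the loss. We now find the weakest assumption with that property. Put $\Lambda=p_1-\theta^*q_1$ and

$$
(c,v_j,w_j)=\begin{cases}(\Lambda,\ q_j,\ p_j),&\Lambda>0,\\ (\Lambda/\theta^*,\ p_j,\ q_j),&\Lambda\le0,\end{cases}
\qquad
z_j=\begin{cases}(\mu_j-c)/v_j,&\mu_j\ge c,\\ (\mu_j-c)/w_j,&\mu_j<c.\end{cases} \tag{2.4}
$$

Here $c$ is the certain reward that has the same utility as treatment 1 under the weight $\theta^*$. The number $z_j$ is a standardized advantage of treatment $j$ over $c$. Order these as $z_{(1)}\le\dots\le z_{(k)}$, and let

$$
G=\min_{1\le j\le k}\{z_{(j)}+z_{(k+1-j)}\}.
$$

Our main result is as follows.

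**Theorem 2.** *Suppose that the rewards are two-sided. MOML is Fisher consistent at $x$ for every $\ell\in\mathcal L$ if and only if*

$$
\theta^*=\infty\qquad\text{or}\qquad G>0.
$$

*If $\theta^*<\infty$ and $G<0$, there is an $\ell\in\mathcal L$ for which no minimizer recommends any optimal treatment.*

With few treatments, the condition can be written directly in terms of the moments.

**Corollary 1.** *Suppose that the rewards are two-sided and $k\le4$. MOML is Fisher consistent at $x$ for every $\ell\in\mathcal L$ if and only if*

$$
(q_1-q_i)(\mu_i-\mu_j)<(\mu_1-\mu_i)(q_i+p_j)\quad\text{whenever }\mu_1>\mu_i>\mu_j. \tag{2.5}
$$

The right side of (2.5) is positive, whereas (2.2) makes the left side nonpositive. The best treatment may therefore have worse adverse effects than its competitors, and (2.5) says exactly how much worse.

The next result shows that no choice of $\ell$ protects against failure, and that the failure can be severe.

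**Proposition 2.** *Fix $\ell\in\mathcal L$.*

*(a) If the rewards are two-sided and $\theta^*<\infty$, one can make MOML inconsistent by adding a single treatment whose mean is below all the others.*

*(b) Every treatment $i$ recommended by a minimizer satisfies $\mu_1-\mu_i\le\max_jm_j$. For each $k\ge3$, the constant 1 in this bound cannot be reduced, even for normal rewards.*

### 2.3 Fisher Consistency for All Reward Distributions

We first keep $\ell$ for positive rewards and change only the loss for negative ones. The replacement is truncated, a device used by Wu and Liu (2007) for the hinge loss.

**Theorem 3.** *Let $k\ge2$, $\ell\in\mathcal L$ and $\tau>0$. The loss*

$$
L(r,s)=r_+\ell(s)+r_-\{\ell(-\tau)-\ell(s)\}_+ \tag{2.6}
$$

*is Fisher consistent for every reward distribution. A minimizer exists if all $p_j>0$. Every minimizer satisfies $\mu_i\ell'(u_i)=\mu_j\ell'(u_j)$ whenever $u_i,u_j>-\tau$.*

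For nonnegative rewards, (2.6) coincides with MOML. Theorem 3 thus extends the consistency result of Zhang et al. (2020) to signed rewards without (2.2). It also extends the reward ratio formula in their Theorem 5, for the treatments with scores above $-\tau$.

The loss (2.6) is not convex. We next determine what convexity permits. The loss may now depend on the reward in any way, and no smoothness is assumed.

**Theorem 4.** *Let $k\ge3$, and let $L:\mathbb R^2\to\mathbb R$ be convex in its second argument. To exclude vacuous cases, suppose that $S$ has a minimizer for some finitely supported reward distributions whose means are not all equal. The following are equivalent.*

*(i) $L$ is Fisher consistent for all finitely supported reward distributions.*

*(ii) $L$ is Fisher consistent for all reward distributions under which $R$ and every $L(R,s)$ are integrable.*

*(iii) There are a constant $\kappa>0$ and a function $\beta$ such that, for every $r\in\mathbb R$, the function $L(r,\cdot)$ is differentiable at every $s\ge0$, with*

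$$
\frac{\partial}{\partial s}L(r,s)=\beta(s)-\kappa r. \tag{2.7}
$$

The derivative at zero in (iii) is two-sided. Equation (2.7) is the Bregman form known from the estimation of a mean (Savage, 1971; Banerjee et al., 2005), and squared error is an example. Here only the identity of the best treatment is required. This already forces the Bregman form on $s\ge0$, while it leaves the loss free on $s<0$.

**Corollary 2.** *In the setting of Theorem 4, an outcome weighted loss $L(r,s)=r_+\ell_+(s)+r_-\ell_-(s)$ is Fisher consistent for all reward distributions if and only if, for some $\kappa>0$,*

$$
\ell_+'(s)=-\kappa,\qquad \ell_-'(s)=\kappa\qquad\text{for all } s\ge0.
$$

*No loss of the form (2.1) qualifies.*

In particular, if $\ell_+\in\mathcal L$, no convex $\ell_-$ can take the place of the truncated loss in Theorem 3. Corollary 2 does leave room for convex outcome weighted losses, such as

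$$
L(r,s)=-rs+\tfrac12|r|\,(-1-s)_+^2. \tag{2.8}
$$

**Theorem 5.** *Use the loss (2.8), suppose that all $m_j>0$, and put $\Delta_j=\mu_1-\mu_j$. A minimizer exists, and every minimizer satisfies $\max(1,-u_j)=1+\Delta_j/m_j$ for all $j$. Moreover, if any $u\in H$ recommends $i$, then*

$$
\Delta_i+\frac{\Delta_i^2}{2m_i}\le S(u)-\min_H S. \tag{2.9}
$$

*Equality holds at $u=0$ when $i$ is the only suboptimal treatment.*

Integrating (2.9) over $x$ shows that the expected reward lost by a rule is at most its excess surrogate risk, for every $k$. For nonnegative rewards, $\max(1,-u_j)=\mu_1/\mu_j$, so the minimizer also gives all the reward ratios.

The loss (2.8) can be viewed as a soft version of the lower bound on the scores used by Liu (2007). Smooth convex classification losses with linear bounds were constructed by Cao et al. (2025) and by Mohri and Zhong (2026), the latter also using a linear piece. Theorem 5 obtains this behavior with signed outcome weights.

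## 3. Numerical Examples

The following examples are exact calculations. In each, $(p_1,q_1)=(12,2)$ and $(p_2,q_2)=(8,1)$, so that $\mu_1=10$, $\mu_2=7$ and (2.2) fails. In each, $\theta^*=c=4$.

**Example 1.** Let the other $k-2$ treatments have $(p_j,q_j)=(3,1)$. Then $z=(3,3,-2/3,\dots,-2/3)$. For $k=3,4$ we have $G=7/3$, so every loss in $\mathcal L$ is consistent. For $k\ge5$ we have $G=-4/3$, so some loss fails. Thus Corollary 1 does not extend to $k=5$.

**Example 2.** Let the other treatments have $(p_j,q_j)=(2,1)$. The product in (2.3) is $16(2/3)^{k-2}$. Logistic MOML is therefore consistent exactly when $k\le8$.

**Example 3.** Let $k=3$ and $(p_3,q_3)=(1,48)$. The unique logistic minimizer is $u=(\log6,\log8,-\log48)$, which recommends treatment 2. The losses (2.6) and (2.8) recommend treatment 1.

## 4. Discussion

With two treatments, the inverted loss always ranks the means correctly. With three or more, a poor treatment can push two better ones to positive scores, where they are compared by a loss-averse utility. Theorems 1 and 2 determine when this changes the recommendation. Theorems 3 and 4 show that the effect can be removed by giving up either convexity or the lower bound on the outcome weighted loss.

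Our results concern population risks with unrestricted decision functions, and we make no claim about finite-sample performance. When (2.2) fails, the exact conditions for MOML require two-sided rewards. Theorem 4 concerns losses that use only the score of the treatment received, and rewards with no known bound. Losses that use all the scores, or a known range of the rewards, lie outside its scope.

## Supplemental Material: Proofs

### S.1 Proof of Proposition 1

For MOML with $\ell\in\mathcal L$, the function $S$ is convex and differentiable. Thus $u\in H$ is a minimizer if and only if, for some multiplier $\nu$,

$$
h_j(u_j)=\nu\quad\text{for all } j. \tag{S.1}
$$

Each $h_j$ is continuous and nonincreasing. With $T=\max_ju_j\ge0$, we get $h_j(T)\le\nu$ for all $j$, with equality for every recommended treatment. Hence

$$
\nu=\max_jh_j(T). \tag{S.2}
$$

Since $h_j(T)=g(T)\{p_j-\theta_\ell(T)q_j\}$, the proposition follows. ∎

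### S.2 Proof of Theorem 1

**Lemma 1.** *Let the rewards be two-sided and $\ell\in\mathcal L$.*

*(a) For a minimizer with multiplier $\nu$ and largest score $T$, and for any $t$, we have $\theta_\ell(T)\ge\theta_\ell(t)$ if and only if $\nu\le\max_jh_j(t)$.*

*(b) MOML is inconsistent if and only if some minimizer has $\theta_\ell(T)\ge\theta^*$. A minimizer with $\theta_\ell(T)>\theta^*$ recommends no optimal treatment.*

*Proof.* For $s<s'$,

$$
h_j(s)-h_j(s')=p_j\{g(s)-g(s')\}+q_j\{g(-s')-g(-s)\}.
$$

Both braces are nonnegative, and both vanish exactly when $\theta_\ell(s)=\theta_\ell(s')$. So for all $j$, $s$ and $s'$,

$$
\operatorname{sign}\{h_j(s)-h_j(s')\}=\operatorname{sign}\{\theta_\ell(s')-\theta_\ell(s)\}. \tag{S.3}
$$

Together with (S.2), this proves (a).

For (b), note that

$$
(p_1-\theta q_1)-(p_j-\theta q_j)=\mu_1-\mu_j-(\theta-1)(q_1-q_j).
$$

Hence the maximizers of $p_j-\theta q_j$ are all optimal if $1\le\theta<\theta^*$, and all suboptimal if $\theta>\theta^*$. At $\theta=\theta^*$ they include treatment 1 and some suboptimal treatment $i$.

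By Proposition 1, it remains to consider a minimizer with $\theta_\ell(T)=\theta^*$ that recommends an optimal treatment $j$. Then $h_i(T)=\nu=h_i(u_i)$, so (S.3) gives $h_j(u_i)=h_j(T)=\nu$. Exchanging $u_i$ and $u_j$ preserves (S.1), and the resulting minimizer recommends $i$. ∎

Since $\nu^*=\max_jh_j(t^*)$, Lemma 1 shows that MOML is inconsistent exactly when some minimizer has $\nu\le\nu^*$. In that case $\alpha_j\le u_j$ for all $j$, so $\sum_j\alpha_j\le0$. Otherwise take any minimizer. It has $\nu>\nu^*$, so continuity and monotonicity give $\alpha_j>u_j$ for all $j$, and $\sum_j\alpha_j>0$. This proves Theorem 1.

For the logistic loss, $\theta_\ell(s)=e^s$ and $h_j(s)=(p_j-q_je^s)/(1+e^s)$. As $\nu^*\ge h_j(t^*)>-q_j$, solving $h_j(s)\le\nu^*$ gives $e^{\alpha_j}=(p_j-\nu^*)_+/(q_j+\nu^*)$. This yields (2.3). ∎

### S.3 Proof of Theorem 2

The case $\theta^*=\infty$ follows from Lemma 1, so assume $\theta^*<\infty$.

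*Step 1: a counting form of the condition.* For $\theta\ge\theta^*$, define $c,v_j,w_j,z_j$ and $G(\theta)$ as in (2.4), with $\theta$ in place of $\theta^*$ and $\Lambda=\max_j(p_j-\theta q_j)$. Then $G(\theta^*)=G$. Call $\Lambda>0$ Case I and $\Lambda\le0$ Case II. Put $\bar b=\theta-1$ in Case I and $\bar b=1-1/\theta$ in Case II. In both cases $\max_j(\mu_j-\bar bv_j)=c$, so $\max_jz_j=\bar b$. For $b\ge0$,

$$
z_j>b\iff\mu_j-bv_j>c,\qquad z_j\le-b\iff\mu_j+bw_j\le c. \tag{S.4}
$$

Let $N_+(b)=\#\{j:z_j>b\}$ and $N_-(b)=\#\{j:z_j\le-b\}$.

If $G(\theta)>0$, then $N_-(b)\le N_+(b)$ for all $b\ge0$, because $z_{(j)}\le-b$ implies $z_{(k+1-j)}>b$.

If $G(\theta)\le0$, choose $j\le k+1-j$ with $z_{(j)}+z_{(k+1-j)}\le0$, and put $b_0=\max\{z_{(k+1-j)},0\}\in[0,\bar b]$. Then

$$
N_-(b_0)\ge j>N_+(b_0). \tag{S.5}
$$

For any $\ell\in\mathcal L$ and $s\ge0$, put $\gamma(s)=g(s)$ and $b(s)=\theta_\ell(s)-1$ in Case I. Put $\gamma(s)=g(-s)$ and $b(s)=1-1/\theta_\ell(s)$ in Case II. In both cases, substitution gives

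$$
h_j(s)=\gamma(s)\{\mu_j-b(s)v_j\},\qquad h_j(-s)=\gamma(s)\{\mu_j+b(s)w_j\}. \tag{S.6}
$$

*Step 2: sufficiency.* Take $\theta=\theta^*$ and let $G>0$. Suppose that some $\ell\in\mathcal L$ is inconsistent. By Lemma 1 there is a minimizer $u$ with $\theta_\ell(T)\ge\theta^*$. Choose $t\in(0,T]$ with $\theta_\ell(t)=\theta^*$, and rescale $\ell$ so that $\gamma(t)=1$. Then $b(t)=\bar b$ and $\nu\le\max_jh_j(t)=c$.

On $[0,t]$ we have $\gamma\ge1$ and $c>0$ in Case I, and $\gamma\le1$ and $c\le0$ in Case II. In either case $\nu\le c\le\gamma(s)c$. By (S.4) and (S.6), for $0\le s\le t$,

$$
u_j\le-s\ \Rightarrow\ h_j(-s)\le\nu\ \Rightarrow\ z_j\le-b(s),
$$

$$
z_j>b(s)\ \Rightarrow\ h_j(s)>\nu\ \Rightarrow\ u_j>s.
$$

Consequently

$$
\#\{j:u_j\le-s\}\le N_-\{b(s)\}\le N_+\{b(s)\}\le\#\{j:u_j>s\},\qquad 0\le s\le t.
$$

Since $N_+(\bar b)=0$, the choice $s=t$ shows that every $u_j>-t$. Now write

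$$
\sum_ju_j=\int_0^\infty\big[\#\{j:u_j>s\}-\#\{j:u_j\le-s\}\big]\,ds.
$$

The integrand is nonnegative on $[0,t]$ by the chain of inequalities, and on $(t,\infty)$ because every $u_j>-t$. It is at least 1 for $s$ slightly below $t$, since $T\ge t$ and $\min_ju_j>-t$. Hence $\sum_ju_j>0$, which contradicts $u\in H$.

*Step 3: necessity.* Suppose that $G(\theta)\le0$ for some $\theta\ge\theta^*$. We construct a loss all of whose minimizers have $\theta_\ell(T)\ge\theta$.

Take $b_0$ from (S.5), put $K=k\bar b$ and $t=K+\bar b$, and define

$$
b(s)=\begin{cases}s,&0\le s\le b_0,\\ b_0,&b_0\le s\le b_0+K,\\ s-K,&b_0+K\le s\le t.\end{cases}
$$

For $0\le s\le t$, set

$$
\big(g(s),g(-s)\big)=\begin{cases}\big(1,\ 1+b(s)\big)&\text{in Case I},\\ \big(1-b(s),\ 1\big)&\text{in Case II}.\end{cases}
$$

For $s>t$, set $g(s)=g(t)e^{t-s}$ and $g(-s)=g(-t)$. Since $\bar b<1$ in Case II, $g$ is positive, continuous and nonincreasing. Hence $\ell(s)=\int_s^\infty g$ belongs to $\mathcal L$. This loss has $\theta_\ell(t)=\theta$, and (S.6) holds on $[0,t]$ with $\gamma=1$ and the function $b$ just defined.

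Let $y_j=\max(z_j,-\bar b)$ and

$$
d_j=y_j+K\,I(z_j>b_0)-K\,I(z_j\le-b_0).
$$

Then $|d_j|\le t$ and $b(|d_j|)=|y_j|$. If $d_j>0$, then $y_j=z_j>0$ and $h_j(d_j)=c$. If $d_j\le0$, then $z_j\le-|y_j|$, so $h_j(d_j)\le c$ by (S.4). By (S.5), $\sum_jd_j\le k\bar b-K=0$.

A minimizer with $\nu>c$ would have $u_j<d_j$ for all $j$, which is impossible in $H$. So every minimizer has $\nu\le c=\max_jh_j(t)$, and Lemma 1(a) gives $\theta_\ell(T)\ge\theta$.

If $G\le0$, we apply this construction with $\theta=\theta^*$, and Lemma 1(b) gives inconsistency.

Finally, let $G<0$. Since $\Lambda$ is continuous and decreasing in $\theta$, the case does not change for $\theta$ slightly above $\theta^*$. Hence $G(\theta)$ is right-continuous at $\theta^*$, and the construction applies with some $\theta>\theta^*$. Lemma 1(b) then gives the last assertion. ∎

### S.4 Proof of Corollary 1

If $\theta^*=\infty$, both statements hold. Otherwise the two largest $z_j$ equal $\bar b$. For $k\le4$, every sum in the definition of $G$ contains one of them. So $G\le0$ if and only if some $z_j\le-\bar b$. By (S.4), in either case this means that

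$$
\theta^*p_j-q_j\le p_1-\theta^*q_1\quad\text{for some } j. \tag{S.7}
$$

For $q_i<q_1$, put $\theta_i=1+(\mu_1-\mu_i)/(q_1-q_i)$, so that $\theta^*=\min_i\theta_i$. The left side of (S.7) increases with the weight and the right side decreases. Hence (S.7) holds if and only if, for some $i$ with $q_i<q_1$ and some $j$,

$$
\theta_ip_j-q_j\le p_1-\theta_iq_1=p_i-\theta_iq_i.
$$

This rearranges to $\mu_i-\mu_j\ge(\theta_i-1)(q_i+p_j)$. It forces $\mu_1>\mu_i>\mu_j$, and it is exactly the failure of (2.5). ∎

### S.5 Proof of Proposition 2

(a) Add a treatment with $(p_{k+1},q_{k+1})=(1,Q)$. For large $Q$ it has the smallest mean, and it leaves $\theta^*$, $\nu^*$ and $\alpha_1,\dots,\alpha_k$ unchanged. For each fixed $s$, $h_{k+1}(s)\to-\infty$ as $Q\to\infty$. Hence $\alpha_{k+1}\to-\infty$, and Theorem 1 applies.

(b) By Proposition 1, a suboptimal recommended treatment $i$ has $q_i<q_1$. Hence $\mu_1-\mu_i<p_1-p_i\le m_1$.

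For sharpness, choose $t'>t>0$ with $\theta_\ell(t')>\theta_\ell(t)>1$. Let $u_1=t$, $u_2=t'$, and $u_j=-(t+t')/(k-2)$ for $j\ge3$. Choose normal rewards with $p_j/q_j=\theta_\ell(u_j)$, with $m_1=1$, and with a small $m_j=\varepsilon$ for $j\ge2$. Then (S.1) holds with $\nu=0$, so $u$ is a minimizer. It recommends only treatment 2, and

$$
\mu_1-\mu_2\ge\frac{\theta_\ell(t)-1}{\theta_\ell(t)+1}-\varepsilon.
$$

The right side tends to 1 as $t\to\infty$ and $\varepsilon\to0$. ∎

### S.6 Proof of Theorem 3

Here $S_j(s)=p_j\ell(s)$ for $s\le-\tau$, and $S_j(s)=\mu_j\ell(s)+q_j\ell(-\tau)$ for $s\ge-\tau$. Suppose that a minimizer recommends $i$ with $\mu_i<\mu_1$, and put $T=u_i\ge0$.

If $-\tau\le u_1<T$, exchanging $u_1$ and $u_i$ changes $S$ by $(\mu_1-\mu_i)\{\ell(T)-\ell(u_1)\}<0$. This is impossible.

In the remaining cases, $S_1$ is differentiable at $u_1$ and $S_i$ is differentiable at $T$, so minimality requires $S_1'(u_1)=S_i'(T)$. If $u_1=T$, then $-S_1'(u_1)=\mu_1g(T)$. If $u_1<-\tau$, then $-S_1'(u_1)=p_1g(u_1)\ge p_1g(T)\ge\mu_1g(T)$. In both cases $-S_1'(u_1)>\mu_ig(T)=-S_i'(T)$, a contradiction.

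The same first-order condition, applied to two scores above $-\tau$, gives the ratio identity. Finally, $S$ is continuous and $S(u)\ge(\min_jp_j)\,\ell(\min_ju_j)$. If all $p_j>0$, this bound tends to infinity as $\|u\|\to\infty$ in $H$, so a minimizer exists. ∎

### S.7 Proofs of Theorem 4 and Corollary 2

Suppose first that (2.7) holds with some $\kappa\ne0$. The difference quotients of a convex function are monotone, so dominated convergence gives $S_j'(s)=\beta(s)-\kappa\mu_j$ for $s\ge0$. Let a minimizer recommend $i$, put $T=u_i\ge0$, and move an amount $\varepsilon>0$ from $u_i$ to another score $u_j$. By convexity, the change in $S$ is at most

$$
S_j(T+\varepsilon)-S_j(T)+S_i(T-\varepsilon)-S_i(T)=\varepsilon\kappa(\mu_i-\mu_j)+o(\varepsilon).
$$

Therefore

$$
\text{every recommended treatment maximizes }\kappa\mu_j. \tag{S.8}
$$

This proves that (iii) implies (ii). Clearly (ii) implies (i).

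Now assume (i). Let $\partial_r(s)$ be the subdifferential of $L(r,\cdot)$ at $s$, which is a compact interval. For a finitely supported distribution $P$, the subdifferential of $E_PL(R,\cdot)$ at $s$ is $\partial_P(s)=\sum_rP\{r\}\,\partial_r(s)$. The set

$$
C(s)=\{(E_PR,\,y):P\text{ finitely supported},\ y\in\partial_P(s)\}
$$

is the convex hull of $\{(r,y):y\in\partial_r(s)\}$. Let the interval $Y(s)$ be its projection on the second coordinate. For $t\ge0$, write $\tilde t=-2t/(k-2)$.

*Step 1: if $y\in Y(\tilde t)$, then $C(t)$ has at most one point at height $y$.* Suppose that $y$ belongs to $\partial_{P_1}(t)$, $\partial_{P_2}(t)$ and $\partial_{P_3}(\tilde t)$. Give the treatments the reward distributions $P_1,P_2,P_3,\dots,P_3$. At $u=(t,t,\tilde t,\dots,\tilde t)\in H$, all the $S_j$ have the common subgradient $y$, so $u$ is a minimizer. It recommends the first two treatments, so (i) gives $E_{P_1}R=E_{P_2}R$.

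Call $t\ge0$ *regular* if $Y(\tilde t)$ meets the interior of $Y(t)$.

*Step 2: the form of the loss at regular points.* Let $y$ lie in both $Y(\tilde t)$ and the interior of $Y(t)$. The convex set $C(t)$ has points strictly above and strictly below height $y$. If it had an interior point, it would have one at height $y$, contrary to Step 1. So $C(t)$ lies on a line.

This line is not vertical, because every $r$ occurs as a first coordinate. It is not horizontal, because $Y(t)$ has nonempty interior. Hence

$$
\partial_r(t)=\{\beta(t)-\kappa(t)r\}\quad\text{for all } r,\qquad\kappa(t)\ne0.
$$

If $t<t'$ are both regular, convexity gives $\beta(t)-\kappa(t)r\le\beta(t')-\kappa(t')r$ for all real $r$. So $\kappa(t)$ has a common value $\kappa$ at all regular points.

*Step 3: every $t\ge0$ is regular.* If $Y(0)$ were a single point, $C(0)$ would be a horizontal line, contrary to Step 1. Hence $0$ is regular.

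Suppose that $t_0=\sup\{t:\text{all points of }[0,t]\text{ are regular}\}$ is finite. There is a number $\beta_0$ with $\beta_0-\kappa r\in\partial_r(t_0)$ for all $r$. This follows from Step 2 directly if $t_0=0$, and by taking left limits of derivatives if $t_0>0$. Thus $Y(t_0)=\mathbb R$, so $t_0$ is regular and $\partial_r(t_0)=\{\beta_0-\kappa r\}$.

The subgradients of $L(0,\cdot)$ are locally bounded. So there is a $B$ such that $Y(\tilde t)$ meets $[-B,B]$ for all $t\in[t_0,t_0+1]$. Choose $r'$ and $r''$ with $\beta_0-\kappa r'<-B$ and $\beta_0-\kappa r''>B$. As $t\downarrow t_0$, the subgradients of $L(r',\cdot)$ and $L(r'',\cdot)$ at $t$ converge to these two values. For all $t$ slightly above $t_0$, the interior of $Y(t)$ therefore contains $[-B,B]$, and $t$ is regular. This contradicts the definition of $t_0$.

Hence (2.7) holds with $\kappa\ne0$. By hypothesis, a minimizer exists for some finitely supported distributions with unequal means. If $\kappa<0$, it recommends a worst treatment by (S.8), contrary to (i). So $\kappa>0$, and Theorem 4 is proved.

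For Corollary 2, taking $r=0$ in (2.7) gives $\beta=0$, and taking $r=\pm1$ gives the stated derivatives. Conversely, these derivatives imply (2.7). For the loss (2.1), they force $\ell'=-\kappa$ on all of $\mathbb R$. Then $S(u)$ is a constant minus $\kappa\sum_j\mu_ju_j$. It has no minimizer unless all the means are equal, and this is the vacuous case excluded in Theorem 4. ∎

### S.8 Proof of Theorem 5

Since $\sum_ju_j=0$, we can write $S(u)=\sum_j\phi_j(u_j)$, where

$$
\phi_j(s)=\Delta_js+\tfrac12m_j(-1-s)_+^2.
$$

The minimum of $\phi_j$ is $-\Delta_j-\Delta_j^2/(2m_j)$. It is attained only at $s=-1-\Delta_j/m_j$ if $\Delta_j>0$, and exactly on $[-1,\infty)$ if $\Delta_j=0$.

These minima can be attained together in $H$: take $u_j=-1-\Delta_j/m_j$ for $j\ge2$, and $u_1=-\sum_{j\ge2}u_j>0$. This proves the statements about minimizers. It also shows that

$$
S(u)-\min_HS=\sum_j\{\phi_j(u_j)-\min\phi_j\}\ge\phi_i(u_i)+\Delta_i+\frac{\Delta_i^2}{2m_i}.
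$$

If $u$ recommends $i$, then $u_i\ge0$, so $\phi_i(u_i)\ge0$ and (2.9) follows. If $u=0$ and $i$ is the only suboptimal treatment, all the discarded terms vanish. ∎
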